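# Tight Lower Bounds for SGD with Sparse Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified SGD with memory changes only $k$ of the $d$ model coordinates per iteration, yet it eventually converges as fast as SGD. The length of the initial delay decides whether sparsification is useful. Existing lower bounds on this delay restrict the algorithm and let an adversary choose the compressor, so they do not apply to top-$k$.

We prove lower bounds for every randomized method with $k$-sparse updates. The method sees entire gradients, has unlimited memory and chooses its coordinates freely. On quadratics with condition number $\kappa$, the optimal number of iterations is $\Theta(\min\{d,\frac dk\sqrt\kappa\log\frac1\varepsilon\})$. On stochastic problems with a large compression ratio $d/k\ge\kappa^2$, the best method needs $\Theta(\frac dk\sqrt\kappa\log\frac dk)$ iterations to reach the rate of SGD. The lower bounds also hold for arbitrary $k$-bit updates.

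## 1 Introduction

Stochastic gradient descent (SGD) writes a dense vector to the model in every iteration, which is expensive when the model is shared between machines or cores. The Mem-SGD algorithm writes a compressed vector and stores the remainder:
$$
x_{t+1}=x_t-g_t,\qquad g_t=\operatorname{comp}_k\big(m_t+\eta_t\nabla f_{i_t}(x_t)\big),\qquad m_{t+1}=m_t+\eta_t\nabla f_{i_t}(x_t)-g_t. \tag{1}
$$
The main example of $\operatorname{comp}_k$ is top-$k$, which keeps the $k$ entries of largest magnitude. Suppose that $f$ is $L$-smooth and $\mu$-strongly convex, let $\kappa=L/\mu$, and let $G^2$ bound the second moment of the gradients. Stich, Cordonnier and Jaggi [13] proved that an average of the iterates satisfies
$$
\mathbb E f(\bar x_T)-f^\star=O\Big(\frac{G^2}{\mu T}+\frac{d^2}{k^2}\frac{\kappa G^2}{\mu T^2}+\frac{d^3}{k^3}\frac{G^2}{\mu T^3}\Big). \tag{2}
$$
The first term is the rate of SGD. What remains to be improved is the *burn-in*, the number of iterations before this rate is reached. A burn-in of order $\frac dk\sqrt\kappa$ is stated in [13], although the second term of (2) falls below the first only at $T=(d/k)^2\kappa$.

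There is reason to hope for a much shorter burn-in. In the time needed to write one dense vector, a sparse method observes $d/k$ dense gradients, and it can use all of them to select coordinates. We show that in the worst case this does not help. In the regimes described below, no selection rule, error compensation or momentum improves by more than a constant factor on writing each step of an accelerated method in $d/k$ pieces.

### 1.1 Related Work

Stich and Karimireddy [14] shortened the burn-in of (1) to $\tilde O(\frac dk\kappa)$. He et al. [5] obtained the accelerated order $\frac dk\sqrt\kappa$, up to logarithms, by spending several compressed messages on each step. Our upper bounds use the same idea, and we claim no novelty for them.

The closest lower bounds are those of Huang et al. [6] and He et al. [5]. For compressors with contraction parameter $k/d$, the latter prove a bound of order $\frac dk\sqrt\kappa\log\frac1\varepsilon$. It assumes zero-respecting algorithms and at least two workers with different objectives, and the compressor is part of the hard instance. It therefore limits what can be deduced from the contraction property, but leaves open whether a particular compressor does better. Tyurin [16] treats identical workers under similar restrictions on algorithms and compressors, and names their removal as an open direction in his setting. Our bounds use one objective and let an arbitrary algorithm design its own compressor.

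Lower bounds for randomized matrix-vector algorithms appear in [2, 3, 11, 12]. For linear systems they give $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ products [3, 11]. They count products rather than nonzero entries, so they give no factor $d/k$.

Our proof borrows four tools:

- The unobserved part of a Haar matrix is again Haar. Dereziński, Epperly and Meyer [3] use this fact for one-sided solvers.
- The transfer operator in Appendix A is a form of the characteristic function of a contraction [15].
- Maxima of martingales can be controlled by a smooth $\ell_p$ norm, as in [7].
- A stochastic oracle can be made informative only rarely, as in Arjevani et al. [1].

### 1.2 Contributions

For all $1\le k\le d$, $\kappa\ge4$ and sufficiently small $\varepsilon$, we show that reducing the squared distance to the minimizer of a quadratic by a factor $\varepsilon$ takes
$$
\Theta\Big(\min\Big\{d,\ \frac dk\sqrt\kappa\,\log\frac1\varepsilon\Big\}\Big) \tag{3}
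$$
iterations with $k$-sparse updates. The second term is attained by Mem-SGD itself, with top-$k$ and a suitable stepsize schedule.

With stochastic gradients the cap at $d$ disappears. For large $d/k\ge\kappa^2$, we show that the optimal burn-in on regularized Lipschitz losses is
$$
\Theta\Big(\frac dk\sqrt\kappa\,\log\frac dk\Big). \tag{4}
$$
On this class, the threshold stated in [13] is thus out of reach for every sparse method, by exactly one logarithm.

Section 2 defines the model and states the results. Section 3 derives the lower bounds from five lemmas, which are proved in Appendix A. Section 4 gives the matching algorithms.

## 2 SGD with Sparse Updates

### 2.1 Sparse and Quantized Methods

Let $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with minimizer $x^\star$. A *method* starts at $x_0=0$ and has a random seed. In iteration $t=0,\dots,T-1$ it observes an independent uniform index $i_t$, together with $f_{i_t}(x_t)$ and $\nabla f_{i_t}(x_t)$. It then chooses $x_{t+1}$ as a measurable function of the seed and all observations. Its output $\hat x$ is any such function and may be dense. The case $N=1$ gives exact gradients.

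**Definition 2.1.** For real $k>0$, a method is *$k$-sparse* if it always satisfies $\sum_{t<T}\|x_{t+1}-x_t\|_0\le kT$. For integer $k\ge1$, it is *$k$-bit* if it emits a message of $k$ bits in each iteration, and $x_{t+1}$ is a function of the seed and the messages so far.

The first class contains Mem-SGD with top-$k$ or random-$k$ under any stepsizes, as well as greedy coordinate descent. It also allows the budget to be spent unevenly. The second class allows any quantizer, followed by any optimizer on the receiving side.

In both classes gradients are evaluated at the shared iterate, as in (1). This matters, because a worker that follows a private trajectory, as in [9], could solve the problem alone and send the answer.

### 2.2 Why the Usual Hard Functions Fail

The classical lower bound for gradient methods uses a tridiagonal quadratic on $r\approx\sqrt\kappa\log\frac1\varepsilon$ coordinates. For $k\ge r$, top-$k$ discards nothing on this function.

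A random rotation in $\mathbb R^d$ makes the gradients dense, but the problem stays easy. The Hessian is $\mu I+B$, where $B\succeq0$ has rank $r$, and almost surely the first $r$ columns of $B$ determine it. A method can read these columns with $r$ single-coordinate updates and then write the solution. This takes $O(r+d/k)$ iterations.

To obtain the product of $r$ and $d/k$, we need a Hessian that stays mostly unknown throughout the run.

### 2.3 Lower Bounds and Optimal Rates

Throughout, $\kappa\ge4$ and
$$
\rho_T:=\frac1{20}\exp\Big(-\frac{350+10^7\,kT/d}{\sqrt\kappa}\Big).
$$
We have not tried to optimize constants.

**Theorem 2.2 (Exact gradients).** Let $1\le T\le10^{-5}d$. For every $k$-sparse or $k$-bit method there is a quadratic with Hessian spectrum in $[\mu,L]$ and $x^\star\ne x_0$ such that, with exact gradients,
$$
\mathbb E\|\hat x-x^\star\|^2\ge\rho_T\,\|x_0-x^\star\|^2 .
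$$

**Corollary 2.3.** There is an absolute constant $\varepsilon_0>0$ with the following property. For integers $1\le k\le d$ and $\varepsilon\le\varepsilon_0$, consider the least $T$ for which some $k$-sparse method guarantees $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon\|x_0-x^\star\|^2$ on all such quadratics. This number is given by (3), with absolute constants.

For the stochastic result, let $\mathcal F$ be the class of finite sums, of any length $N$, such that
$$
f_i=\ell_i+\tfrac\mu2\|\cdot\|^2,\qquad \tfrac1N\textstyle\sum_i\|\nabla\ell_i(x)\|^2\le G^2\ \text{ for all }x,
$$
where the $\ell_i$ are convex and differentiable and $f$ is $L$-smooth. Regularized logistic regression has this form. On $\mathcal F$, averaged SGD has error $O(G^2/(\mu T))$ for every $T\ge1$ [8].

**Theorem 2.4 (Stochastic gradients).** Let $d\ge2\cdot10^5$ and $T\ge1$. For every $k$-sparse or $k$-bit method there is a problem in $\mathcal F$ such that
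$$
\mathbb Ef(\hat x)-f^\star\ge\frac{\rho_T}8\Big(\mu\|x_0-x^\star\|^2+\frac{\min\{T,d\}}{10^7\kappa^{3/2}}\cdot\frac{G^2}{\mu T}\Big). \tag{5}
$$

Define the burn-in $T_A$ as the least $T_0$ such that, for every $T\ge T_0$, some $k$-sparse method has expected error at most $AG^2/(\mu T)$ on all of $\mathcal F$.

**Corollary 2.5.** There is an absolute constant $A_0$ such that for each $A\ge A_0$ there is a constant $C_A$ with the following property. If $k\ge1$ is an integer and $d/k\ge\max\{\kappa^2,C_A\}$, then $T_A$ is given by (4), with absolute constants.

**Remark 2.6 (Assumptions).** In [13], $G^2$ bounds the second moment along the trajectory, whereas here it is a property of the problem. On $\mathcal F$ the former is $O(G^2)$ whenever $\mathbb E\|x_t\|^2=O(G^2/\mu^2)$.

Also, [13] assumes that every $f_i$ is $L$-smooth, though its proof uses only the smoothness of $f$. Our instance has $N=1$, and so meets the stronger assumption, when $T\le10^{-5}d$. For larger $T$ we guarantee only that $f$ is $L$-smooth.

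## 3 Proof Outline

**The hard function.** Let $n=\lfloor d/2\rfloor$ and identify $\mathbb R^{2n}$ with $\mathbb C^n$. If $d$ is odd, the last coordinate enters the objective only through $\frac\mu2x_d^2$, and we ignore it. Put
$$
\alpha=10^{-4},\qquad\lambda=\max\{\kappa^{-1/2},5/n\},\qquad q=\frac{1-\lambda}{1+\lambda}.
$$
In both theorems $d\ge10^5$. Hence $n\ge0.49d$, $\lambda\le\frac12$ and $q\ge\frac13$.

Fix a unit vector $b$, draw $U$ from the Haar measure on the $n\times n$ unitary matrices, and set
$$
f_U(x)=\tfrac12\|(I-qU)x-b\|^2,\qquad R=(I-qU)^{-1},\qquad x^\star=Rb=\sum_{i\ge0}q^iU^ib. \tag{6}
$$
The Hessian spectrum lies in $[(1-q)^2,(1+q)^2]$, so the condition number is at most $\lambda^{-2}\le\kappa$. The value and gradient at $x$ are determined by $Ux$, $U^*x$ and $U^*b$.

**A query game.** A *strategy* makes $m$ adaptive queries, where $1\le m\le\alpha n$. Query $j\in\{0,\dots,m-1\}$ is either *forward* and returns $Uz_j$, or *backward* and returns $U^*z_j$. Let $\mathcal H_j$ be generated by the seed and the first $j$ answers, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal H_j]$.

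After $j$ queries, $U$ is known on the complex subspace $E_j$ spanned by the forward queries and the backward answers. Let $F_j=UE_j$. We replace any query whose answer is already known by a backward query outside $F_j$. Then $\dim E_j=j$.

**Definition 3.1.** A strategy has *at most $J$ stages* if there are stopping times $0=\tau_0\le\dots\le\tau_J=m$, strictly increasing until they reach $m$, with the following property. For each $i<J$, the history $\mathcal H_{\tau_i}$ determines a list of at most $e^{11\alpha n}$ complex subspaces of dimension at most $2\alpha n$, one of which contains all forward queries $z_j$ with $\tau_i\le j<\tau_{i+1}$.

The choice of subspace may depend on answers received during the stage. Backward queries are unrestricted.

**Lemma 3.2.** Fix a set $\mathcal I$ of iterations with $2|\mathcal I|+1\le\alpha n$. Suppose that the observations depend on $U$ only at iterations $t\in\mathcal I$, and there only through $Ux_t$, $U^*x_t$ and $U^*b$. Then every $k$-sparse or $k$-bit method can be simulated by a strategy with at most $1+kT/(\alpha n)$ stages.

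**The posterior variance.** Write $P_E$ for the orthogonal projection onto $E$, and define
$$
K_j=UP_{E_j},\qquad R_j=(I-qK_j)^{-1},\qquad\varphi_j=P_{E_j^\perp}R_jb,\qquad v_j=\|\varphi_j\|^2 .
$$
All of these are determined by $\mathcal H_j$. The next lemma shows that $R_jb$ is the best estimate of $x^\star$, and that $v_j$ gives its error exactly.

**Lemma 3.3.** We have $\mathbb E_jR=R_j$, and
$$
\mathbb E_j\|x^\star-R_jb\|^2=\frac{q^2v_j}{1-q^2},\qquad\mathbb E\|x^\star\|^2=\frac1{1-q^2}.
$$

**The gain from one query.** For a forward query let $A_j=\|P_{E_{j+1}}\varphi_j\|^2$, the squared length of the part of $\varphi_j$ that the query captures. For a backward query let $A_j=0$. In both cases $A_j$ is determined by $\mathcal H_j$. Put
$$
w_j=\frac n{n-j}\,v_j,\qquad D_j=\frac1n\operatorname{tr}(R_j+R_j^*-I).
$$
Most of the captured part reappears in a random direction. Only a fraction $O(\lambda)$ of it is removed from the error.

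**Lemma 3.4.** The sequence $v_j$ is a supermartingale. If $D_j\le4$, then $\mathbb E_jw_{j+1}\ge w_j-17\lambda A_j$.

**The gain from one stage.** A sparse method can concentrate on the largest entries of $\varphi_j$. However, what it captures is scattered, and little of it can be captured again in the same stage. This is the main step of the proof.

**Lemma 3.5.** Let $\tau$ be the start of a stage, and let $\tau'\ge\tau$ be a stopping time no later than its end. Then
$$
\mathbb E_\tau\sum_{\tau\le j<\tau'}A_j\le20\,\mathbb E_\tau v_{\tau'}+\frac{v_\tau}{1000}.
$$

**Controlling the trace.** It remains to handle the condition $D_j\le4$.

**Lemma 3.6.** Let $\zeta$ be the first $j$ with $D_j>4$, or $\infty$ if there is none. Then $\mathbb E[w_\zeta\mathbf 1_{\{\zeta<m\}}]\le41e^{-\lambda n}$.

**Proposition 3.7.** Every estimate $\hat x$ computed by a strategy with at most $J$ stages satisfies
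$$
\mathbb E\|\hat x-x^\star\|^2\ge\tfrac1{20}\,e^{-350J/\sqrt\kappa}\;\mathbb E\|x^\star\|^2,
$$
where the expectations include the draw of $U$.

*Proof.* Let $\tau=\tau_i\wedge\zeta$ and $\tau'=\tau_{i+1}\wedge\zeta$. Lemmas 3.4 and 3.5, with $v_j\le w_j$, give
$$
\mathbb E_\tau w_{\tau'}\ge w_\tau-340\lambda\,\mathbb E_\tau w_{\tau'}-0.017\lambda\,w_\tau .
$$
This also holds trivially if the process has already stopped. Hence $\mathbb E_\tau w_{\tau'}\ge e^{-350\lambda}w_\tau$.

There are at most $J'=\min\{J,m\}$ nonempty stages, and $w_0=1$. Therefore $\mathbb Ew_{m\wedge\zeta}\ge e^{-350\lambda J'}$. Since $350J'\le0.035n$ and $\lambda n\ge5$, the bound of Lemma 3.6 is at most $\frac13e^{-350\lambda J'}$. Thus $\mathbb Ew_m\ge\frac23e^{-350\lambda J'}$.

The posterior mean minimizes the squared error, so Lemma 3.3 yields
$$
\frac{\mathbb E\|\hat x-x^\star\|^2}{\mathbb E\|x^\star\|^2}\ge q^2\,\mathbb Ev_m\ge\frac{1-\alpha}9\,\mathbb Ew_m\ge\frac1{14}e^{-350\lambda J'}.
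$$
If $\lambda=\kappa^{-1/2}$, this proves the claim. Otherwise $\lambda=5/n$, and the right side is at least $e^{-0.175}/14>1/20$. ∎

**Proof of Theorem 2.2.** Multiply $f_U$ by $\mu/(1-q)^2$, which places its Hessian spectrum in $[\mu,L]$. Since $2T+1\le\alpha n$, Lemma 3.2 applies with $\mathcal I$ the set of all iterations. As $350/(\alpha n)\le10^7/d$, Proposition 3.7 gives $\mathbb E\|\hat x-x^\star\|^2\ge\rho_T\mathbb E\|x^\star\|^2$. This holds on average over $U$, so the claimed inequality holds for some $U$. ∎

**Proof of Theorem 2.4.** Let $\mu_0=(1-q)^2$. Expanding (6) gives
$$
f_U(x)=\tfrac{\mu_0}2\|x\|^2+\tfrac q2\|(I-U)x\|^2-\operatorname{Re}b^*(I-qU)x+\tfrac12 .
$$
Let $h(y)=\frac12\|y\|^2$ for $\|y\|\le2$ and $h(y)=2\|y\|-2$ otherwise. Define
$$
\ell(x)=q\,h\big((I-U)x\big)-\operatorname{Re}b^*(I-qU)x .
$$
This function is convex and $4q$-smooth, and
$$
\nabla\ell(x)=q\min\Big\{1,\frac2{\|x-Ux\|}\Big\}(2x-Ux-U^*x)-b+qU^*b
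$$
has norm at most $6$. Moreover, $\|(I-U)Rb\|\le\|b\|+(1-q)\|Rb\|\le2$. Hence $\ell+\frac{\mu_0}2\|\cdot\|^2$ has the same gradient as $f_U$ at $Rb$, and is minimized there.

Set $N=\lceil10^5T/d\rceil$ and $\gamma=G\mu_0/(6\mu\sqrt N)$, and let
$$
\ell_1(x)=N\frac{\mu\gamma^2}{\mu_0}\,\ell(x/\gamma),\qquad\ell_2=\dots=\ell_N=0 .
$$
Then $\frac1N\sum_i\|\nabla\ell_i\|^2\le G^2$, and $f$ is smooth with constant $\mu(\mu_0+4q)/\mu_0=\mu/\lambda^2\le L$. So the problem lies in $\mathcal F$.

Its minimizer is $x^\star=\gamma Rb$. By Lemma 3.3 and $1-q\ge\lambda\ge\kappa^{-1/2}$,
$$
\mathbb E\|x^\star\|^2=\frac{G^2(1-q)^2\lambda}{36\mu^2N}\ge\frac{\min\{T,d\}}{10^7\kappa^{3/2}}\cdot\frac{G^2}{\mu^2T}. \tag{7}
$$

Let $\mathcal I=\{t:i_t=1\}$. By Markov's inequality, $|\mathcal I|\le2\cdot10^{-5}d$ with probability at least $\frac12$, and in that case $2|\mathcal I|+1\le\alpha n$. The indices are independent of $U$. Conditioning on them and applying Lemma 3.2 and Proposition 3.7, we get
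$$
\mathbb E\|\hat x-x^\star\|^2\ge\frac{\rho_T}2\,\mathbb E\|x^\star\|^2=\frac{\rho_T}4\,\mathbb E\big[\|x^\star\|^2+\mathbb E\|x^\star\|^2\big].
$$
So for some $U$ the expected squared error is at least $\frac{\rho_T}4(\|x^\star\|^2+\mathbb E\|x^\star\|^2)$. Strong convexity and (7) give (5). ∎

## 4 Matching Algorithms

In this section $s=d/k$, and $c,C_1,C_2$ denote positive absolute constants.

### 4.1 Quadratics

**Proof of Corollary 2.3.** At least one iteration is needed. By Theorem 2.2, a successful method has either $T>10^{-5}d$ or $\rho_T\le\varepsilon$. For $\varepsilon\le\varepsilon_0$, the latter implies $T\ge cs\sqrt\kappa\log\frac1\varepsilon$.

For the upper bound, run (1) with top-$k$ and $m_0=0$, and set $\eta_t=0$ unless $\lceil s\rceil$ divides $t$. Each block of $\lceil s\rceil$ iterations empties the memory and performs one exact gradient step. Over $r$ blocks, take as stepsizes the reciprocals of the roots of the degree-$r$ Chebyshev polynomial for $[\mu,L]$. The classical Chebyshev bound [17] is
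$$
\|x_{r\lceil s\rceil}-x^\star\|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^r\|x_0-x^\star\|,
$$
so $O(s\sqrt\kappa\log\frac1\varepsilon)$ iterations suffice.

Alternatively, changing each coordinate once reveals the Hessian through differences of gradients. The minimizer can then be computed and written, for a total of $O(d)$ iterations. ∎

### 4.2 Stochastic Problems

We use the following result of Ghadimi and Lan [4]. Let $f$ be $L$-smooth and $\mu$-strongly convex, let a bound $\Delta\ge f(x_0)-f^\star$ be known, and let the gradient estimates be unbiased with variance at most $\sigma^2$. Then their multi-stage accelerated method reaches expected error $\varepsilon$ with $O(\sqrt\kappa\max\{1,\log\frac\Delta\varepsilon\}+\frac{\sigma^2}{\mu\varepsilon})$ estimates.

**Proof of Corollary 2.5.** On $\mathcal F$ we may take $\Delta=G^2/(2\mu)$. For each estimate, spend $\lceil s\rceil$ iterations writing the query point and another $\lceil s\rceil$ averaging gradients there, so that $\sigma^2\le G^2/\lceil s\rceil$. For $A\ge1$, error $AG^2/(\mu T)$ is then reached within
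$$
C_1\big(s\sqrt\kappa\log(eT)+T/A\big)
$$
iterations. Since $s\sqrt\kappa\le s^{5/4}$, this is at most $T$ whenever $A\ge2C_1$ and $T\ge C_2s\sqrt\kappa\log s$.

For the lower bound take $T=\lfloor s\sqrt\kappa\log s/(8\cdot10^7)\rfloor$. For large $s$ we have
$$
\rho_T\ge cs^{-1/8},\qquad\min\{T,d\}\ge cs,\qquad\kappa^{3/2}\le s^{3/4}.
$$
By (5), every $k$-sparse method has worst-case error $\Omega(s^{1/8})\cdot G^2/(\mu T)$. This exceeds $AG^2/(\mu T)$ once $s\ge C_A$, so $T_A>T$. ∎

## 5 Conclusion

Error compensation removes the compression ratio from the leading term of the convergence rate. Our results show that no method with sparse updates can remove it from the burn-in, or keep it from multiplying $\sqrt\kappa$. Better guarantees for top-$k$ must therefore use structure beyond smoothness and strong convexity.

Two cases are not settled here. With exact gradients and $k\ll\sqrt\kappa\log\frac1\varepsilon$, non-quadratic functions may be harder than (3). For stochastic problems with $d/k<\kappa^2$, Theorem 2.4 still holds, but we have not determined the burn-in.

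# Appendix

## A Proofs

### A.1 Useful Facts

**Conditioning.** Given $\mathcal H_j$, the restriction of $U$ to $E_j^\perp$ is a uniformly random unitary map onto $F_j^\perp$.

To see this, let $W$ be a uniform unitary map and $e$ a fixed unit vector. By invariance, $r=We$ is uniform on the unit sphere, and given $r$, the map $W:e^\perp\to r^\perp$ is uniform. The same holds for $W^*$. The claim follows by induction on $j$.

**Uniform vectors.** Let $r$ be uniform on the unit sphere of $\mathbb C^\nu$, $\nu\ge5$, and let $u$ be a unit vector. Then $X=|u^*r|^2$ has density $(\nu-1)(1-x)^{\nu-2}$ on $[0,1]$. Hence
$$
\mathbb EX=\frac1\nu,\qquad\mathbb EX^2\le\frac2{\nu^2},\qquad\mathbb E\frac X{1-X}=\frac1{\nu-2},\qquad\mathbb E\frac1{(1-X)^2}\le2. \tag{8}
$$
For any vector $u$, real $y$ and even $p\ge2$,
$$
\mathbb E\,(y+\operatorname{Re}u^*r)^p\le\Big(y^2+\frac{p\|u\|^2}{2\nu}\Big)^{p/2}. \tag{9}
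$$
Indeed, the odd moments of $\operatorname{Re}u^*r$ vanish, and its moment of order $2i$ is at most $(2i-1)!!\,(\|u\|^2/(2\nu))^i$. Expand both sides of (9) and use $\binom p{2i}(2i-1)!!\le\binom{p/2}ip^i$.

**A resolvent identity.** If $\|K\|\le1$ and $S=(I-qK)^{-1}$, then
$$
S(I-q^2KK^*)S^*=S+S^*-I, \tag{10}
$$
as one checks by multiplying with $I-qK$ on the left and $I-qK^*$ on the right. Since $R$ is normal, it follows that
$$
\Pi:=R+R^*-I=(1-q^2)R^*R\succeq0 .
$$

**The transfer operator.** Define $\Theta_j:F_j^\perp\to E_j^\perp$ by $\Theta_jr=P_{E_j^\perp}R_jr$. For $r\in F_j^\perp$ and $y=R_jr$ we have $y=r+qK_jy$. Here $K_jy\in F_j$ is orthogonal to $r$, and $\|K_jy\|^2=\|y\|^2-\|\Theta_jr\|^2$. Therefore
$$
\|r\|^2-q^2\|\Theta_jr\|^2=(1-q^2)\|R_jr\|^2,\qquad\Theta_jr-r\in E_j+F_j. \tag{11}
$$
Since $\|R_jr\|\ge\|\Theta_jr\|$, the first identity implies $\|\Theta_j\|\le1$.

**The update.** Each query gives $K_{j+1}=K_j+re^*$, with unit vectors $e\in E_j^\perp$ and $r=Ue\in F_j^\perp$. Conditionally on $\mathcal H_j$, there are two cases.

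- For a forward query, $e$ is the normalized projection of $z_j$ onto $E_j^\perp$, and $r$ is uniform on the unit sphere of $F_j^\perp$.
- For a backward query, $r$ is the normalized projection of $z_j$ onto $F_j^\perp$, and $e$ is uniform on the unit sphere of $E_j^\perp$.

Put $a_j=e^*\varphi_j$, $\psi_j=\Theta_jr$ and $c_j=e^*\psi_j$. Then $|c_j|\le\|\psi_j\|\le1$, and $A_j=|a_j|^2$ for forward queries. The Sherman–Morrison formula gives $R_{j+1}b=R_jb+\frac{qa_j}{1-qc_j}R_jr$, so
$$
\varphi_{j+1}=P_{E_{j+1}^\perp}\Big(\varphi_j+\frac{qa_j}{1-qc_j}\psi_j\Big). \tag{12}
$$

The law of the uniform vector is unchanged when it is multiplied by a complex number of modulus one. In both cases this symmetry fixes $E_{j+1}$ and replaces $(a_j\psi_j,c_j)$ by $(\omega a_j\psi_j,\omega c_j)$, with $|\omega|=1$. We may therefore average over $\omega$ on the unit circle. For $|c|\le1$, the geometric series gives
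$$
\mathbb E_\omega\frac{\omega}{1-q\omega c}=\mathbb E_\omega\frac{\omega^2}{1-q\omega c}=0,\qquad\mathbb E_\omega\frac1{|1-q\omega c|^2}=\frac1{1-q^2|c|^2}. \tag{13}
$$

### A.2 Proofs of the Main Lemmas

**Proof of Lemma 3.2.** Begin with the backward query $b$. At each $t\in\mathcal I$, make the backward query $x_t$ and one forward query that determines $Ux_t$. This uses $m=2|\mathcal I|+1$ queries.

*Sparse methods.* The forward query is the difference between $x_t$ and the iterate at the previous time in $\mathcal I$, or $x_t$ itself at the first such time. Define the cost of a forward query as its number of nonzero complex coordinates, and the cost of a backward query as zero. The total cost is at most $kT$.

A stage starts with a query of any cost. It continues as long as the later queries in the stage have total cost at most $\alpha n$. The stage boundaries are stopping times, because query $j$ is determined by $\mathcal H_j$.

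The forward queries of a stage starting at $\tau$ lie in $\operatorname{span}(z_\tau)+\mathbb C^S$ for some set $S$ of $\lfloor\alpha n\rfloor$ coordinates. There are at most $(e/\alpha)^{\alpha n}\le e^{11\alpha n}$ such subspaces, each of dimension at most $\alpha n+1\le2\alpha n$.

For each stage except the last, its later queries and the first query of the next stage together cost more than $\alpha n$. These groups are disjoint, so there are at most $1+kT/(\alpha n)$ stages.

*Quantized methods.* The forward query is $x_t$. Divide the iterations into windows of length $\lfloor\alpha n/k\rfloor+1$. Each window that meets $\mathcal I$ gives a stage, and the initial query joins the first stage. There are at most $1+kT/(\alpha n)$ stages.

At the start of a stage, the messages preceding its window are known. The iterates in the window depend on at most $\alpha n$ further bits. For each value of these bits, put the span of the resulting forward queries on the list. This gives at most $2^{\alpha n}$ subspaces, each of dimension at most $m\le\alpha n$. ∎

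**Proof of Lemma 3.3.** Given $\mathcal H_j$, the matrix $U$ has the same law as $K_j+\omega UP_{E_j^\perp}$ for every $|\omega|=1$. The latter matrix has norm at most one for $|\omega|\le1$. Hence
$$
\omega\mapsto\big(I-qK_j-q\omega UP_{E_j^\perp}\big)^{-1}
$$
is holomorphic near the closed unit disk. Its average over the circle is its value at zero, so $\mathbb E_jR=R_j$. In particular $\mathbb E\Pi=I$, and thus $\mathbb E\|Rb\|^2=1/(1-q^2)$.

Next, $(I-qU)R_jb=b-qU\varphi_j$, so $x^\star-R_jb=qRU\varphi_j=qUR\varphi_j$. Therefore
$$
\mathbb E_j\|x^\star-R_jb\|^2=\frac{q^2}{1-q^2}\,\varphi_j^*(R_j+R_j^*-I)\varphi_j .
$$
Finally, $K_j\varphi_j=0$ gives $R_j\varphi_j=\varphi_j$, so the quadratic form equals $v_j$. ∎

**Proof of Lemma 3.4.** By (12),
$$
\varphi_{j+1}=(\varphi_j-a_je)+\frac{qa_j}{1-qc_j}(\psi_j-c_je).
$$
Average the squared norm using (13). The cross term vanishes, and
$$
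\mathbb E_jv_{j+1}=\mathbb E_j\Big[v_j-|a_j|^2+q^2|a_j|^2\frac{\|\psi_j\|^2-|c_j|^2}{1-q^2|c_j|^2}\Big]=v_j-\mathbb E_j\big[|a_j|^2\theta\big],
$$
where
$$
\theta=\frac{1-q^2\|\psi_j\|^2}{1-q^2|c_j|^2}\in[0,1].
$$
So $v_j$ is a supermartingale. For a backward query, the expected decrease is at most $\mathbb E_j|a_j|^2=v_j/(n-j)$.

For a forward query, (11) gives
$$
\theta=1-q^2\|\psi_j\|^2+\theta q^2|c_j|^2\le(1-q^2)\|R_jr\|^2+|c_j|^2 .
$$
Since $c_j=(\Theta_j^*e)^*r$ and $\|\Theta_j\|\le1$, we have $\mathbb E_j|c_j|^2\le1/(n-j)$. Also $K_jK_j^*=P_{F_j}$, so $P_{F_j^\perp}\preceq I-q^2K_jK_j^*$. By (10),
$$
\mathbb E_j\|R_jr\|^2=\frac{\operatorname{tr}(R_jP_{F_j^\perp}R_j^*)}{n-j}\le\frac{nD_j}{n-j}.
$$

Now use $1-q^2\le4\lambda$, $D_j\le4$ and $A_j\le v_j$. For either type of query,
$$
\mathbb E_jv_{j+1}\ge\Big(1-\frac1{n-j}\Big)v_j-\frac{16\lambda}{1-\alpha}A_j .
$$
Multiplying by $n/(n-j-1)$ proves the claim, because $16/(1-\alpha)^2\le17$. ∎

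**Proof of Lemma 3.5.** We may assume $\tau<m$. Let $Q=\mathbb E_\tau\sum_jA_j$, where all sums in this proof run over $\tau\le j<\tau'$. Note that $Q$ is finite, since $A_j\le v_j\le(1-q)^{-2}$.

The spaces $E_j$ are nested, so iterating (12) gives
$$
\varphi_{\tau'}=P_{E_{\tau'}^\perp}(\varphi_\tau+qM+qW), \tag{14}
$$
where
$$
M=\sum_{\text{forward}}a_j\psi_j,\qquad W=\sum_{\text{forward}}\frac{qa_jc_j}{1-qc_j}\psi_j+\sum_{\text{backward}}\frac{a_j}{1-qc_j}\psi_j .
$$
By (13), both are sums of martingale differences. We show that $M$ is large, that $W$ is small, and that the projection in (14) removes little of $M$.

*Step 1: $M$ is large.* By (11), $\psi_j$ and $r$ have the same projection onto $(E_j+F_j)^\perp$. This is a subspace of $F_j^\perp$ of dimension at least $n-2j$. For a forward query it follows that $\mathbb E_j\|\psi_j\|^2\ge1-2\alpha$. Hence
$$
\mathbb E_\tau\|M\|^2\ge(1-2\alpha)Q. \tag{15}
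$$

*Step 2: $W$ is small.* By (13) and (8), a forward term of $W$ has conditional second moment at most
$$
A_j\,\mathbb E_j\frac{|c_j|^2}{1-|c_j|^2}\le\frac{A_j}{n-j-2}\le\frac{A_j}{1000}.
$$
For a backward term, (13), Cauchy–Schwarz and (8) give the bound
$$
\mathbb E_j\frac{|a_j|^2}{1-|c_j|^2}\le\frac{2v_j}{n-j}\le\frac{4v_j}n .
$$
There are at most $\alpha n$ terms, and $v_j$ is a nonnegative supermartingale. Therefore
$$
\mathbb E_\tau\|W\|^2\le\frac Q{1000}+4\alpha v_\tau. \tag{16}
$$

*Step 3: a list of spaces that covers $E_{\tau'}$.* The lemma concerns only the joint law of the seed, queries and answers, which we may generate as follows. Draw independent standard complex Gaussian vectors $\xi_0,\dots,\xi_{m-1}$ in advance. At a backward query $j$, take $e$ to be the normalized projection of $\xi_j$ onto $E_j^\perp$. At a forward query, draw $r$ with fresh randomness. The forward vectors $r$ then remain conditionally uniform even when all the $\xi_i$ are given.

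For each subspace $V$ on the list of the stage, put
$$
H_V=V+E_\tau+\operatorname{span}\{\varphi_\tau,\xi_0,\dots,\xi_{m-1}\}.
$$
These spaces are determined by $\mathcal H_\tau$ and the $\xi_i$. Each has complex dimension at most $2\alpha n+2m\le4\alpha n$.

For the $V$ that contains the forward queries, $H_V$ contains both $E_{\tau'}$ and $\varphi_\tau$. Then (14) shows that $M-(\varphi_{\tau'}/q-W)\in H_V$. Using $q\ge\frac13$, we obtain
$$
\|M\|^2\le\max_V\|P_{H_V}M\|^2+18v_{\tau'}+2\|W\|^2. \tag{17}
$$

*Step 4: no space on the list captures much of $M$.* Let $\mathcal N$ be a union of $\frac12$-nets of the unit spheres of the $H_V$. The standard volume bound allows
$$
|\mathcal N|\le e^{11\alpha n}\,5^{8\alpha n}\le e^{24\alpha n}.
$$
Let $p$ be the least even integer with $p\ge48\alpha n$. Then $p\le50\alpha n=n/200$ and $|\mathcal N|^{2/p}\le\exp(1)$. Define
$$
\Phi(x)=\Big(\sum_{u\in\mathcal N}(\operatorname{Re}u^*x)^p\Big)^{2/p}.
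$$
The net property gives $\max_V\|P_{H_V}x\|^2\le4\Phi(x)$.

Consider a forward query, and condition on $\mathcal H_j$ and all the $\xi_i$. For $u\in\mathcal N$ we have $u^*a_j\psi_j=(\bar a_j\Theta_j^*P_{E_j^\perp}u)^*r$, where the vector in parentheses has norm at most $|a_j|$. Apply Jensen's inequality, then (9) with $2(n-j)\ge n$, and then Minkowski's inequality in $\ell_{p/2}$. For every $x$ fixed by the conditioning, this gives
$$
\mathbb E\,\Phi(x+a_j\psi_j)\le\Big(\sum_{u\in\mathcal N}\Big((\operatorname{Re}u^*x)^2+\frac{pA_j}n\Big)^{p/2}\Big)^{2/p}\le\Phi(x)+|\mathcal N|^{2/p}\,\frac{pA_j}n .
$$
Take $x$ to be the successive partial sums of $M$, add the inequalities, and average over the $\xi_i$. We get
$$
\mathbb E_\tau\max_V\|P_{H_V}M\|^2\le\frac{4\exp(1)}{200}\,Q\le0.055\,Q. \tag{18}
$$

Finally, insert (15), (16) and (18) into (17). This yields $0.94\,Q\le18\,\mathbb E_\tau v_{\tau'}+8\alpha v_\tau$, which implies the claim. ∎

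**Proof of Lemma 3.6.** Let $D=\frac1n\operatorname{tr}\Pi$, so that $D_j=\mathbb E_jD$ by Lemma 3.3. If $\omega_1,\dots,\omega_n$ are the eigenvalues of $U$, then
$$
nD=\sum_{i=1}^n\mathcal P(\omega_i),\qquad\mathcal P(\omega)=\frac{1-q^2}{|1-q\omega|^2}.
$$
The Poisson kernel $\mathcal P$ has mean $1$ and maximum $1/\lambda$ on the unit circle.

The Heine–Szegő identity (see [10]) states that, for a continuous function $g$ on the circle with Fourier coefficients $\hat g_l$,
$$
\mathbb E\prod_{i=1}^ng(\omega_i)=\det(\hat g_{i-l})_{i,l=1}^n .
$$
For $g\ge0$ this Toeplitz matrix is positive semidefinite, so its determinant is at most $\hat g_0^{\,n}$ by Hadamard's inequality. Taking $g=e^{\lambda\mathcal P}\le1+2\lambda\mathcal P$ gives
$$
\mathbb Ee^{\lambda nD}\le e^{2\lambda n}. \tag{19}
$$

Doob's inequality for the submartingale $e^{\lambda nD_j}$ now shows that $\Pr(\zeta<m)\le e^{-2\lambda n}$. Since $\lambda n\ge1$, (19) also gives $\Pr(D>2+y)\le e^{-y}$ for $y\ge0$, and hence $\mathbb ED^2\le10$.

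The law of $U$ is invariant under conjugation, so in the next computation we may take $b$ uniform on the unit sphere:
$$
\mathbb E(b^*\Pi b)^2=\mathbb E\,\frac{(\operatorname{tr}\Pi)^2+\operatorname{tr}(\Pi^2)}{n(n+1)}\le2\,\mathbb ED^2\le20 .
$$

A conditional variance is at most the conditional second moment, so Lemma 3.3 gives $q^2v_j\le\mathbb E_j[b^*\Pi b]$. By optional stopping and Cauchy–Schwarz,
$$
\mathbb E\big[w_\zeta\mathbf 1_{\{\zeta<m\}}\big]\le\frac9{1-\alpha}\,\mathbb E\big[b^*\Pi b\;\mathbf 1_{\{\zeta<m\}}\big]\le\frac{9\sqrt{20}}{1-\alpha}\,e^{-\lambda n}\le41e^{-\lambda n}.
$$
∎
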